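# An interior path-following method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a complexity theory of interior point methods for equilibrium problems whose bifunction is continuous, pseudomonotone and convex in its second argument. On a convex body with a $\nu$-self-concordant barrier, the solutions of all barrier problems lie on one arc, which can have infinite length. We follow this arc from the analytic center to relative accuracy $\varepsilon$ in $O(\nu\log(1/\varepsilon))$ steps, with no Lipschitz-type condition. In general a step is implicit: it solves a one-parameter equilibrium subproblem inside a Dikin ellipsoid. On products of discs we prove a matching lower bound for all randomized methods that inspect the bifunction one such ellipsoid at a time. Hence the $\sqrt\nu$ bound of the monotone theory does not extend to pseudomonotone problems. It does extend to affine variational inequalities. We show that an affine map which is pseudomonotone on an open convex set becomes monotone after division by a power of a positive affine function. This yields an explicit method that, from the analytic center, solves $O(\sqrt\nu\log(\nu/\varepsilon))$ linear systems.

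**MSC:** 65K10; 90C33; 90C51

**Keywords:** equilibrium problem; pseudomonotone; central path; self-concordant barrier; complexity

## 1 Introduction

Given a closed convex set $C\subseteq\mathbb R^n$ and a bifunction $f$, the equilibrium problem $\mathrm{EP}(f,C)$ of Blum and Oettli [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
We write $\mathrm{Sol}(f,C)$ for its solution set. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality, and $F$ is called pseudomonotone when this bifunction is. Our standing conditions are the following.

- **A1.** $C$ is compact and has nonempty interior $\Omega$. A $\nu$-self-concordant barrier $B$ for $C$ and its minimizer $x^0$ are given, with $B(x^0)=0$.
- **A2.** For $x\in\Omega$, the function $f(x,\cdot)$ is convex on $\Omega$ and $f(x,x)=0$.
- **A3.** $f$ is pseudomonotone: for $x,y\in\Omega$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
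- **A4.** $f$ is continuous on $\Omega\times\Omega$.

For a polytope given by $p$ inequalities, the logarithmic barrier has $\nu=p$. We measure accuracy by
$$\operatorname{gap}(x)=\sup_{y\in\Omega}\,(-f(x,y)),$$
and call $x\in\Omega$ an *interior solution* if $\operatorname{gap}(x)=0$. If $f$ is continuous on $C\times C$, the supremum may be taken over $C$, and the cluster points of any sequence whose gap tends to zero solve $\mathrm{EP}(f,C)$.

Interior proximal methods, built on the distances of Auslender, Teboulle and Ben-Tiba [2], have been applied to pseudomonotone problems on polyhedra by Nguyen *et al.* [3] and by Anh, Tuan and Long [4]. The method of [4] needs no Lipschitz-type continuity, and its iterates tend to infinity exactly when there is no solution. These results are asymptotic and give no bound on the number of iterations.

For monotone problems much more is known. One follows the solutions of the barrier problems
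$$\text{find }x\in\Omega\text{ with }f(x,y)+\mu\,(B(y)-B(x))\ge0\quad\forall y\in\Omega\tag{1.1}$$
as $\mu\downarrow0$, and the number of steps is of order $\sqrt\nu\log(\nu/\varepsilon)$. See Kojima *et al.* [5] for linear complementarity problems and Nesterov and Nemirovskii [6] for operators compatible with the barrier. Tran-Dinh *et al.* [7] treat maximal monotone operators by implicit steps in which only the barrier gradient is linearized, and we borrow this device. Outside the monotone class, there are polynomial methods of centers for fractional programs [8], and existence results for central paths of some complementarity problems [9].

The difficulty with A3 is that adding a monotone term can destroy it [10]. For instance, every positive continuous function $F$ on $[-1,1]$ is pseudomonotone, so (1.1) can have arbitrarily many isolated solutions for one value of $\mu$. Anagnostides *et al.* [11] recently obtained a polynomial-time ellipsoid method for Lipschitz variational inequalities with a Minty solution. This covers Lipschitz pseudomonotone maps, but it does not tell us whether they have a usable central path or admit the $\sqrt\nu$ bound.

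We answer both questions. The idea is to index the path by the value of $B$ instead of by $\mu$, because restricting $f$ to a sublevel set of $B$ preserves pseudomonotonicity. Under A1–A4 we prove the following.

1. All solutions of (1.1), for all $\mu>0$, lie on one Hölder continuous arc (Theorem 3.3). Its length can be infinite (Example 4.2).
2. A short-step method with implicit steps reaches $\operatorname{gap}(x)\le\varepsilon f(x,x^0)$ in $O(\nu\log(1/\varepsilon))$ steps (Theorem 3.5). A projective version works on pointed polyhedra, bounded or not, from any interior point (Theorem 3.6).
3. On products of discs, $\Omega(\nu\log(1/\varepsilon))$ local inspections of $f$ are necessary for any method, whether or not it follows the path (Theorem 4.3).
4. Affine pseudomonotone maps are monotone up to a scalar factor (Theorem 5.1). For their variational inequalities, $O(\sqrt\nu\log(\nu/\varepsilon))$ explicit Newton steps suffice (Theorem 5.3).

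Section 2 states the algorithm and Section 3 analyzes it. Section 4 contains the lower bounds. Section 5 treats affine problems, including Cournot-Nash models.

## 2 Proposed algorithm

For $x\in\Omega$ put $\|h\|_x=\langle\nabla^2B(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts; see [12, Sections 5.1 and 5.3]. Under A1 the Hessian of $B$ is positive definite, the sublevel sets of $B$ are compact, and $\nu\ge1$.

- **(B1)** If $\rho=\|y-x\|_x<1$, then $y\in\Omega$, $(1-\rho)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-\rho)$ for all $h$, and
$$\|\nabla B(y)-\nabla B(x)-\nabla^2B(x)(y-x)\|_x^*\le\frac{\rho^2}{1-\rho}.$$
- **(B2)** For $x,y\in\Omega$, $B(y)\ge B(x)+\langle\nabla B(x),y-x\rangle+\omega(\|y-x\|_x)$, where $\omega(t)=t-\log(1+t)$.
- **(B3)** $\|\nabla B(x)\|_x^*\le\sqrt\nu$, and $e^{-B/\nu}$ is concave.
- **(B4)** If $\|g-\nabla B(x)\|_x^*\le b\le\frac14$, then $\langle g,y-x\rangle\le\nu+\frac{b(b+\sqrt\nu)}{1-b}\le2\nu$ for all $y\in C$.
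- **(B5)** $\|y-x^0\|_{x^0}\le\nu+2\sqrt\nu$ for all $y\in C$.

Fix the constants
$$r=\frac1{20},\qquad\beta=\frac1{64},\qquad c=\frac1{2500},\qquad\theta=1+\frac1{130\sqrt\nu}.$$
We call $(x,g)\in\Omega\times\mathbb R^n$ a *central pair* with multiplier $\mu>0$ if
$$\|g-\nabla B(x)\|_x^*\le\beta\quad\text{and}\quad f(x,y)\ge-\mu\langle g,y-x\rangle\quad\forall y\in\Omega.\tag{2.1}$$
By (B4), a central pair satisfies
$$\operatorname{gap}(x)\le2\nu\mu.\tag{2.2}$$

**Algorithm 2.1** Start from $x^0$, with $g^0=0$ and $k=0$.

*Step 1.* Form the Dikin ellipsoid and the quadratic model
$$W_k=\{y:\|y-x^k\|_{x^k}\le2r\},\qquad\varphi_k(y)=\langle\nabla B(x^k),y-x^k\rangle+\tfrac12\|y-x^k\|_{x^k}^2.$$

*Step 2.* Either find an interior solution in $W_k$ and stop, or find a central pair $(x^{k+1},g^{k+1})$ with
$$\|x^{k+1}-x^k\|_{x^k}=r,\qquad\langle g^k,x^{k+1}-x^k\rangle\ge0.\tag{2.3}$$
Replace $k$ by $k+1$ and go to Step 1.

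Lemma 3.2 shows how to carry out Step 2: solve the equilibrium problem on
$$W_{k,\delta}=\{y\in W_k:\varphi_k(y)\le\delta\}$$
for a suitable scalar $\delta$, and take $g^{k+1}=\nabla\varphi_k(x^{k+1})$. This subproblem is still pseudomonotone, and $C$ enters it only through $\nabla B(x^k)$ and $\nabla^2B(x^k)$. The algorithm uses no constant of $f$ and prescribes no schedule for the multipliers.

## 3 Convergence results

We first recall a known result and show that the algorithm is well defined.

**Lemma 3.1** (see [13]) *Assume A2–A4, and let $K\subset\Omega$ be nonempty, compact and convex. Then*
$$\mathrm{Sol}(f,K)=\{z\in K:f(y,z)\le0\ \ \forall y\in K\},$$
*and this set is nonempty, compact and convex.*

A point $z\in\mathrm{Sol}(f,K)$ minimizes the convex function $f(z,\cdot)$ over $K$. So if $z\in\operatorname{int}K$, then $z$ is an interior solution.

**Lemma 3.2** *Assume A1–A4, and suppose that $W_k$ contains no interior solution. Then there are $\delta>0$ and $x^{k+1}\in\mathrm{Sol}(f,W_{k,\delta})$ such that (2.3) holds and $(x^{k+1},\nabla\varphi_k(x^{k+1}))$ is a central pair.*

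*Proof* We omit the index $k$. Let $\delta>0$ and $y\in\mathrm{Sol}(f,W_\delta)$. Since $x\in W_\delta$, Lemma 3.1 gives $f(x,y)\le0$. By (2.1),
$$\langle g,y-x\rangle\ge0.\tag{3.1}$$
This also holds for $k=0$, where $g=0$. With $\rho=\|y-x\|_x$ we obtain
$$\tfrac12\rho^2-\beta\rho\le\varphi(y)\le\delta.$$
For $\rho\ge r$ the left side is at least $3r^2/16$. Thus $\rho<r$ when $\delta=\delta_0:=r^2/8$. When $\delta=\delta_1:=\max_W\varphi$, we have $W_\delta=W$, and the hypothesis forces $\rho=2r$.

The map $\delta\mapsto\mathrm{Sol}(f,W_\delta)$ has a closed graph on $[\delta_0,\delta_1]$. Indeed, a limit $(\delta,y)$ of points of the graph satisfies $f(y,z)\ge0$ for all $z\in W$ with $\varphi(z)<\delta$. These $z$ are dense in $W_\delta$, because $\varphi(x)=0<\delta$.

Hence the sets $I_\delta=\{\|y-x\|_x:y\in\mathrm{Sol}(f,W_\delta)\}$ are nonempty compact intervals and form a closed graph. If none contained $r$, then $\{\delta:I_\delta\subset[0,r)\}$ and $\{\delta:I_\delta\subset(r,2r]\}$ would split $[\delta_0,\delta_1]$ into two nonempty closed sets. So there are $\delta$ and $y\in\mathrm{Sol}(f,W_\delta)$ with $\|y-x\|_x=r$. Together with (3.1), this gives (2.3).

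The point $y$ lies in $\operatorname{int}W$ and minimizes $f(y,\cdot)$ over $W_\delta$. Slater's condition holds at $x$, so $-\mu\nabla\varphi(y)\in\partial f(y,\cdot)(y)$ for some $\mu\ge0$. Since $y$ is not an interior solution, $\mu>0$. Finally, (B1) gives
$$\|\nabla\varphi(y)-\nabla B(y)\|_y^*\le\frac{r^2}{(1-r)^2}<\beta.\qquad\square$$

Next we describe the path that the algorithm follows. Put $C_s=\{x\in\Omega:B(x)\le s\}$. Let $s^*$ be the infimum of $B$ over the interior solutions, with $s^*=\infty$ if there are none.

**Theorem 3.3** *Assume A1–A4. For each finite $s\in[0,s^*]$, Problem $\mathrm{EP}(f,C_s)$ has a unique solution $x(s)$, and $B(x(s))=s$. Moreover:*

(i) *For $0<s<s^*$, the point $x(s)$ solves (1.1) for some $\mu>0$. Conversely, every solution of (1.1) with $\mu>0$ is one of the points $x(s)$.*

(ii) *For finite $0\le s<t\le s^*$, we have $\omega(\|x(t)-x(s)\|_{x(s)})\le t-s$. In particular, the path is Hölder continuous with exponent $1/2$.*

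(iii) *For $s>0$, $\operatorname{gap}(x(s))\le f(x(s),x^0)/(e^{s/\nu}-1)$. If $s^*<\infty$, then $x(s^*)$ is an interior solution.*

*Proof* A point $z\in\mathrm{Sol}(f,C_s)$ with $B(z)<s$ would be an interior solution with $B(z)<s^*$. So the strictly convex function $B$ equals $s$ on the nonempty convex set $\mathrm{Sol}(f,C_s)$. This set is therefore a single point.

(i) For $0<s<s^*$, the optimality conditions give $-\mu\nabla B(x(s))\in\partial f(x(s),\cdot)(x(s))$ with $\mu\ge0$. As $x(s)$ is not an interior solution, $\mu>0$, and (1.1) follows from the convexity of $B$.

Conversely, let $x$ solve (1.1). Then $x\in\mathrm{Sol}(f,C_{B(x)})$. Every interior solution $z$ has $f(x,z)\le0$ by A3, so $B(x)\le B(z)$ by (1.1). Hence $B(x)\le s^*$ and $x=x(B(x))$.

(ii) Since $x(s)\in C_t$, we have $f(x(s),x(t))\le0$. The subgradient found in (i) gives
$$\langle\nabla B(x(s)),x(t)-x(s)\rangle\ge0,\tag{3.2}$$
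which is trivial for $s=0$. Now apply (B2). Hölder continuity follows because $\omega(\rho)\sim\rho^2/2$ as $\rho\to0$, and $\|h\|\le\operatorname{diam}(C)\|h\|_x$ by (B1).

(iii) Let $y\in\Omega$ and $\lambda=e^{-s/\nu}$. By (B3), $\lambda x^0+(1-\lambda)y\in C_s$. Convexity gives
$$0\le\lambda f(x(s),x^0)+(1-\lambda)f(x(s),y),$$
which is the stated bound. If $s^*<\infty$, the infimum defining it is attained, by A4 and compactness. The minimizer solves $\mathrm{EP}(f,C_{s^*})$, so it equals $x(s^*)$. $\square$

Inequality (3.2) is a barrier version of the half-space $\langle x-x^k,x^0-x^k\rangle\le0$ used in [4]. It says that movement along the path must increase $B$. The same holds for the iterates.

**Lemma 3.4** *Assume A1. Let $(x,g)$ be a central pair or the pair $(x^0,0)$. Let $(y,g^+)$ be a central pair with multiplier $\mu^+$. Suppose that $h=y-x$ satisfies $\|h\|_x=r$ and $\langle g,h\rangle\ge0$. Then:*

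(i) *$B(y)\ge B(x)+c$.*

(ii) *$\langle g^+,h\rangle\ge\langle g,h\rangle+c\ge\theta\langle g,h\rangle$.*

(iii) *Suppose that a function $a:\Omega\to(0,\infty)$ satisfies*
$$a(u)f(u,v)+a(v)f(v,u)\le0\quad\forall u,v\in\Omega.\tag{3.3}$$
*If $(x,g)$ is central with multiplier $\mu$, then $a(y)\mu^+\le a(x)\mu/\theta$.*

*Proof* (i) By (B2),
$$B(y)-B(x)\ge\omega(r)-\beta r\ge\frac{r^2}2-\frac{r^3}3-\beta r>c.$$

(ii) By (B1),
$$\langle g^+-g,h\rangle\ge r^2-\frac{r^3}{1-r}-\frac{\beta r}{1-r}-\beta r>c.$$
By (B3), $\langle g,h\rangle\le r(\sqrt\nu+\beta)\le130\,c\sqrt\nu$. This gives the second inequality.

(iii) By (2.1), $f(x,y)\ge-\mu\langle g,h\rangle$ and $f(y,x)\ge\mu^+\langle g^+,h\rangle$. So (3.3) and (ii) imply
$$a(y)\mu^+\langle g^+,h\rangle\le a(x)\mu\langle g,h\rangle\le\theta^{-1}a(x)\mu\langle g^+,h\rangle.$$
Divide by $\langle g^+,h\rangle>0$. $\square$

**Theorem 3.5** *Assume A1–A4, and let $x^k$, $k\ge1$, be an iterate of Algorithm 2.1.*

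(i) *If $\varepsilon>0$ and $k\ge2500\,\nu\log(3+4/\varepsilon)$, then*
$$\operatorname{gap}(x^k)\le\varepsilon f(x^k,x^0).$$

(ii) *If (3.3) holds for some positive function $a$, then also*
$$\operatorname{gap}(x^k)\le5000\,\nu\,\theta^{1-k}\,\frac{a(x^0)}{a(x^k)}\operatorname{gap}(x^0).$$

*Proof* Let $\mu_k$ be the multiplier of $(x^k,g^k)$.

(i) Write $x=x^k$ and $g=g^k$. The gradient inequality for the concave function $e^{-B/\nu}$ gives
$$\langle\nabla B(x),x-x^0\rangle\ge\nu(e^{B(x)/\nu}-1).$$
Applying (B4) to the vector $2g-\nabla B(x)$ gives
$$\langle2g-\nabla B(x),x-x^0\rangle\ge-2\nu.$$
By Lemma 3.4(i), $B(x)\ge ck\ge\nu\log(3+4/\varepsilon)$. Adding the two inequalities, we get
$$\langle g,x-x^0\rangle\ge\frac\nu2\,(e^{B(x)/\nu}-3)\ge\frac{2\nu}\varepsilon.$$
By (2.1) and (2.2), $\varepsilon f(x,x^0)\ge2\nu\mu_k\ge\operatorname{gap}(x)$.

(ii) By Lemma 3.4(ii), (2.1) and (3.3),
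$$c\,a(x^1)\mu_1\le a(x^1)f(x^1,x^0)\le a(x^0)\operatorname{gap}(x^0).$$
Now apply Lemma 3.4(iii) to the next $k-1$ steps and use (2.2). $\square$

For $a\equiv1$, part (ii) recovers the order known for monotone problems [6, 7]. The algorithm attains it without knowing $a$.

We now turn to the setting of [4], where $C$ may be unbounded and solutions need not exist. Let $C=\{x:Ax\le b\}$, where $A$ has $p$ rows $a_i$ and rank $n$, and let $x^0$ be any point with $Ax^0<b$. Scale the rows so that the slacks $l_i(x)=b_i-\langle a_i,x\rangle$ equal $1$ at $x^0$. Put
$$l_0\equiv1,\qquad w(x)=\frac1{p+1}\sum_{i=0}^pl_i(x),\qquad\Pi(x)=\frac{x-x^0}{w(x)}.$$
This is Karmarkar's projective transformation [14]. In the variable $u=\Pi(x)$, the ratios $\lambda_i=l_i/w$ are affine:
$$\lambda_0(u)=1-\langle\nabla w,u\rangle,\qquad\lambda_i(u)=\lambda_0(u)-\langle a_i,u\rangle,\qquad\sum_{i=0}^p\lambda_i=p+1.$$
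Since $\operatorname{rank}A=n$, the set $\hat C=\{u:\lambda_i(u)\ge0,\ 0\le i\le p\}$ is a polytope. The map $\Pi$ sends $\operatorname{int}C$ onto $\operatorname{int}\hat C$, with inverse $u\mapsto x^0+u/\lambda_0(u)$. The barrier $\hat B=-\sum_{i=0}^p\log\lambda_i$ has parameter $p+1$. By the arithmetic-geometric mean inequality, its minimum is $\hat B(0)=0$. Define
$$\hat f(u,v)=\lambda_0(v)\,f(\Pi^{-1}u,\Pi^{-1}v).$$
This bifunction has the same signs as $f$, and $\hat f(u,\cdot)$ is the perspective of a convex function. So A2–A4 pass from $f$ to $\hat f$.

**Theorem 3.6** *Let $C$ be as above, and let A2–A4 hold on all of $C\times C$. Apply Algorithm 2.1 to $(\hat f,\hat C,\hat B)$, and map its iterates $u^k$ back to $x^k=\Pi^{-1}u^k$. If the algorithm stops, it yields a point of $\mathrm{Sol}(f,C)$. Otherwise:*

(i) *For $\varepsilon>0$ and $k\ge2500(p+1)\log(3+4/\varepsilon)$,*
$$f(x^k,y)\ge-\varepsilon\,w(y)f(x^k,x^0)\quad\forall y\in C.$$

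(ii) *$w(x^k)\le2(p+1)w(z)$ for all $k\ge1$ and $z\in\mathrm{Sol}(f,C)$.*

(iii) *If $\mathrm{Sol}(f,C)\ne\emptyset$, then $\{x^k\}$ is bounded and all its cluster points are solutions. If $\mathrm{Sol}(f,C)=\emptyset$, then $\|x^k\|\to\infty$.*

*Proof* The claim about stopping and part (i) follow from $\hat f(\Pi x,\Pi y)=f(x,y)/w(y)$, Theorem 3.5(i) and continuity.

(ii) Put $v=\Pi z$ and $t_i=\lambda_i(v)/\lambda_i(u^k)\ge0$. Pseudomonotonicity gives $\hat f(u^k,v)\le0$. Inequality (2.1) extends to $v$ by continuity, so
$$0\le\langle g^k,v-u^k\rangle\le\sum_{i=0}^p(1-t_i)+\beta\sum_{i=0}^p|t_i-1|\le(1+\beta)(p+1)-(1-\beta)\sum_{i=0}^pt_i.$$
Hence $w(x^k)/w(z)=t_0\le2(p+1)$.

(iii) By (i) and continuity, every cluster point is a solution. So there is no cluster point if the solution set is empty. If it is nonempty, (ii) gives boundedness, because $w$ has bounded sublevel sets in $C$. $\square$

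Thus each iterate certifies a lower bound on the size of every solution.

## 4 Lower bounds

Both constructions in this section rest on the following lemma.

**Lemma 4.1** *Let $G:\mathbb R\times C\to\mathbb R$ be continuous, strictly increasing in its first variable and convex in its second. Suppose that $G(\cdot,x)$ has a zero $T(x)$ for each $x\in C$. Then $f(x,y)=G(T(x),y)$ satisfies A2–A4 on $C\times C$.*

*Proof* For $\eta>0$ and $x'$ near $x$, we have $G(T(x)-\eta,x')<0<G(T(x)+\eta,x')$. So $T$ is continuous, and A2 and A4 follow. If $f(x,y)\ge0$, then $T(y)\le T(x)$, and hence $f(y,x)=G(T(y),x)\le G(T(x),x)=0$. $\square$

**Example 4.2** Let $C$ be the unit disc and $B(x)=-\log(1-\|x\|^2)$. Let $v$ be any curve from $[0,1]$ to the unit circle with $\|v(s)-v(t)\|^2\le|s-t|$. Apply Lemma 4.1 to
$$G(t,y)=t+\max_{0\le s\le1}\left(-\tfrac12|t-s|-\langle v(s),y\rangle\right).$$
For $t\in[0,1]$, the inequality $\langle v(s),v(t)\rangle\ge1-\frac12|s-t|$ gives $G(t,tv(t))=0$. Also $G(t,y)\ge t-\|y\|$. Hence $tv(t)$ solves the problem on the disc of radius $t$.

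There is no interior solution. Indeed, for $\|x\|<1$ we have $T(x)\le\|x\|<1$, so $f(x,v(1))<G(1,v(1))=0$. The central path is therefore the curve $t\mapsto tv(t)$.

Now take the polar angle of $v(t)$ to be a small multiple of $\sum_{j\ge0}2^{-j}\cos(4^j\pi t)$. This function is nowhere differentiable and has Hölder exponent exactly $1/2$ [15]. So every subarc of the central path has infinite length, and the exponent in Theorem 3.3(ii) is sharp.

We next show that the factor $\nu$ in Theorem 3.5(i) is unavoidable. A *local query* at a point $u\in C$ returns the entire function $f(x,\cdot)$ for every $x$ in
$$U(u)=u+\tfrac9{10}(C-u).$$
For $u\in\Omega$, the set $U(u)$ contains the Dikin ellipsoid of radius $9/10$ of every self-concordant barrier for $C$. So one query suffices for a step of Algorithm 2.1. A method may place its queries anywhere and do unlimited computation between them. The model is in the spirit of the ball oracles of [16], and hiding information in a chain goes back to Nemirovski and Yudin [17].

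**Theorem 4.3** *Let $\nu$ and $J$ be positive integers, and put $\varepsilon=100^{-J-2}$. Let $C\subset\mathbb R^{2\nu}$ be the product of $\nu$ unit discs, which has the $\nu$-self-concordant barrier $-\sum_i\log(1-\|x_i\|^2)$. Consider a randomized method that makes at most $K$ local queries. Suppose that, for every $f$ with $|f|\le1$ satisfying A2–A4 on $C\times C$, it returns a point of gap at most $\varepsilon$ with probability at least $1/2$. Then*
$$K\ge\frac{\nu J}4-1.$$

*Proof* Let $N=\nu J$. Write each $k\in\{1,\dots,N\}$ as $k=(j-1)\nu+i$ with $1\le i\le\nu$ and $1\le j\le J$. Choose independent uniform signs $b_k=b_{i,j}\in\{-1,1\}$. Let $v_{i,j}$ be the unit vector with polar angle $\sum_{l\le j}b_{i,l}10^{-l}$. Put
$$d_k(y)=\tfrac12(1-\langle v_{i,j},y_i\rangle)\in[0,1],\qquad\eta_k=100^{-j-1}.$$
The affine function $d_k$ depends only on $b_1,\dots,b_k$. Define
$$G(t,y)=\max_{1\le k\le N}\big\{d_k(y)-\eta_k(2-t/N)-2(k-t)_+\big\}.$$
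Since $G(0,y)<0\le G(2N,y)$, Lemma 4.1 applies, with $0<T\le2N$. We have $|f|\le1$, because $f(x,y)=G(T(x),y)-G(T(x),x)$ and each $d_k$ takes values in $[0,1]$.

*Claim.* If $d_k(x)\ge2\eta_k$, then $f(x,\cdot)$ is determined by $b_1,\dots,b_k$, and $\operatorname{gap}(x)>\varepsilon$.

Indeed, $G(k,x)>0$, so $T(x)<k$. For $0\le t\le k<k'$, term $k'$ of the maximum minus term $1$ is at most
$$1+2\eta_1-2\min\{k'-t,\,k'-1\}<0.$$
So on $[0,k]\times C$ the function $G$ is the maximum of its first $k$ terms. This proves the first assertion.

For the second, let $y^*=(v_{1,J},\dots,v_{\nu,J})$. The angle between $v_{i,j}$ and $v_{i,J}$ is at most $10^{-j}/9$. Hence $d_l(y^*)\le\eta_l/2$ for every $l$. Since $T(x)\le N$,
$$f(x,y^*)\le\max_l(\eta_l/2-\eta_l)=-\eta_N/2<-\varepsilon.$$
This proves the claim.

Now fix $u\in C$ and $b_1,\dots,b_{k-1}$. The two possible values of $d_k(u)$ have sum at least $1-\cos10^{-j}\ge49\eta_k$. So, with conditional probability at least $1/2$,
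$$d_k(u)\ge20\eta_k.\tag{4.1}$$
As $d_k$ is affine and nonnegative on $C$, (4.1) implies $d_k\ge2\eta_k$ on $U(u)$.

For each query $u$, reveal the remaining signs in order, until a newly revealed index satisfies (4.1) or no signs remain. By the claim, the revealed signs determine the answer to the query. The unrevealed signs remain independent and uniform, so each query reveals at most two signs in expectation.

Treat the output as one more query. If fewer than $N$ signs have been revealed at the end, the output satisfies (4.1) for some $k$, and its gap exceeds $\varepsilon$. By Markov's inequality, the probability of success is at most $2(K+1)/N$. Hence $K\ge N/4-1$. $\square$

With Theorem 3.5, this shows that the local query complexity on these sets is $\Theta(\nu\log(1/\varepsilon))$ for small $\varepsilon$. For monotone bifunctions with $|f|\le1$ it is $O(\sqrt\nu\log(\nu/\varepsilon))$.

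The same separation holds on polytopes that depend on $J$. Replace each disc by the convex hull of $(\pm1,0)$, $(0,\pm1)$ and the $2^J$ possible vectors $v_{i,J}$. The proof is unchanged, and the product has a barrier with parameter $2\nu$ by [18].

## 5 Applications to affine problems and Cournot-Nash models

Let $F(x)=Mx+q$. The equivalence of (i) and (ii) in the next theorem is due to Karamardian, Schaible and Crouzeix [19], and the eigenvalue count in the proof is also known [20]. For symmetric $M$, it is known that pseudoconvex quadratic functions can be made convex by an increasing transformation [21]. The new assertion is (iii), which needs no symmetry.

**Theorem 5.1** *Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex, and let $F(x)=Mx+q$. The following are equivalent.*

(i) *$F$ is pseudomonotone on $\Omega$.*

(ii) *If $x\in\Omega$ and $\langle F(x),h\rangle=0$, then $\langle Mh,h\rangle\ge0$.*

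(iii) *There are an affine function $m$, positive on $\Omega$, and $\gamma\in[0,2]$ such that $m^{-\gamma}F$ is monotone on $\Omega$.*

*Proof* Multiplying a monotone map by a positive function gives a pseudomonotone map, so (iii) implies (i). Applying (i) to $x$ and $x+th$ for small $t>0$ gives (ii).

Assume (ii), and put $Q(h)=\langle Mh,h\rangle$ and $S=M+M^T$. If $Q\ge0$, take $m\equiv1$ and $\gamma=0$. Otherwise $S$ has exactly one negative eigenvalue, since $Q$ is nonnegative on a hyperplane. Thus $\{Q<0\}$ consists of two opposite open convex cones $K$ and $-K$. By (ii), $\langle F(x),v\rangle$ has no zero on the connected set $\Omega\times K$. We name the cones so that
$$\langle F(x),v\rangle<0\quad\forall x\in\Omega,\ v\in K.\tag{5.1}$$

If $Sz=0$, then $K+\mathbb Rz=K$, and (5.1) forces $\langle F(x),z\rangle=0$ on $\Omega$. Hence $M^Tz=0$, and then $Mz=0$. So $M$ and $M^T$ map into $V=(\ker S)^\perp$, on which $S$ is invertible. On $V$ define
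$$R=S^{-1}(M^T-M).$$
Since $\langle SRh,h\rangle=0$, the maps $e^{tR}$ preserve $Q$. By continuity in $t$ they preserve $K_0=\overline K\cap V$. This is a closed, pointed convex cone with nonempty interior in $V$.

Let $\sigma$ be the largest real part of an eigenvalue of $R$. Being the product of a symmetric and a skew-symmetric operator, $R$ has trace zero, so $\sigma\ge0$. By the Perron-Frobenius theorem for cones [22, Chapter 1], a linear map preserving $K_0$ has an eigenvector in $K_0$ whose eigenvalue is its spectral radius. So for $t>0$ there are unit vectors $v_t\in K_0$ with $e^{tR}v_t=e^{t\sigma}v_t$. Subtract $v_t$, divide by $t$, and let $t\downarrow0$ along a subsequence. We obtain a unit vector $v\in K_0$ with $Rv=\sigma v$. Equivalently,
$$\gamma M^Tv=Sv,\qquad\gamma=\frac2{1+\sigma}\in(0,2].$$

Set $m(x)=-\langle F(x),v\rangle$. By (5.1), $m\ge0$ on $\Omega$. Also $\gamma\nabla m=-Sv\ne0$, so $m$ is nonconstant, and therefore positive on the open set $\Omega$.

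Given $x\in\Omega$ and $h\in\mathbb R^n$, put $t=\langle F(x),h\rangle/m(x)$. Then $\langle F(x),h+tv\rangle=0$. By (ii) and $Q(v)\le0$,
$$0\le Q(h+tv)\le Q(h)+t\langle Sv,h\rangle=\langle Mh,h\rangle-\gamma\,\frac{\langle F(x),h\rangle\langle\nabla m,h\rangle}{m(x)}.\tag{5.2}$$
The right side is $m(x)^\gamma$ times the quadratic form of the Jacobian of $m^{-\gamma}F$ at $x$. So this map is monotone. $\square$

We now make the steps explicit. As in numerical continuation [23], the change of the path parameter is treated as an unknown of the Newton system. The method never computes $m$ or $\gamma$.

**Algorithm 5.2** If $F(x^0)=0$, stop. Otherwise set $x=x^0$ and $\tau=\beta/\|F(x^0)\|_{x^0}^*$.

*Step 1.* Put $H=\nabla^2B(x)$, $g=-\tau F(x)$ and $e=g-\nabla B(x)$. Compute the line of solutions $(h,\kappa)\in\mathbb R^n\times\mathbb R$ of
$$(H+\tau M)h=e+\kappa g.\tag{5.3}$$

*Step 2.* Intersect this line with $\{\|h\|_x\le r,\ |\kappa|\le3r\}$. Choose an endpoint of the resulting segment such that
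$$\text{(a) }\kappa=3r,\qquad\text{or}\qquad\text{(b) }\|h\|_x=r\text{ and }\langle g,h\rangle\ge0.$$
Replace $(x,\tau)$ by $(x+h,\ \tau/(1-\kappa))$ and go to Step 1.

**Theorem 5.3** *Assume A1. Let $F(x)=Mx+q$ be pseudomonotone on $\Omega$, and let $f(x,y)=\langle F(x),y-x\rangle$. Then Algorithm 5.2 is well defined, and its iterates satisfy*
$$\operatorname{gap}(x^k)\le2048\,\nu^3\,\theta^{-k}\operatorname{gap}(x^0).$$
*In particular, $O(\sqrt\nu\log(\nu/\varepsilon))$ iterations reduce the gap by a factor $\varepsilon\in(0,\frac12]$.*

*Proof* Take $m$ and $\gamma$ from Theorem 5.1. Since $m$ is positive on every open Dikin ellipsoid of radius $1$,
$$|\langle\nabla m,h\rangle|\le m(x)\|h\|_x\quad\forall x\in\Omega,\ h\in\mathbb R^n.\tag{5.4}$$
We show by induction that $\|e\|_x^*\le\beta$, so that $(x,g)$ is a central pair with multiplier $1/\tau$. This holds at the start.

*The step exists.* Put
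$$P=\tau M+\frac{\gamma\,g\,\nabla m^T}{m(x)},\qquad\eta=\kappa+\gamma\,\frac{\langle\nabla m,h\rangle}{m(x)}.$$
Then (5.3) becomes $(H+P)h=e+\eta g$. By (5.2), $\langle Ph,h\rangle\ge0$ for all $h$. So $H+P$ is invertible, and the solutions form a line parametrized by $\eta$. On this line,
$$\|h\|_x^2\le\beta\|h\|_x+\eta\langle g,h\rangle,\qquad|\kappa-\eta|\le2\|h\|_x.\tag{5.5}$$
At $\eta=0$ we have $\|h\|_x\le\beta<r$ and $|\kappa|\le2\beta<3r$. So the segment in Step 2 has an endpoint with $\eta>0$. At that endpoint $\kappa>-2r$, so either $\kappa=3r$ or $\|h\|_x=r$. In the latter case, (5.5) gives $\langle g,h\rangle>0$. Thus (a) or (b) holds.

*Centrality is preserved.* Let $x^+=x+h$, $\tau^+=\tau/(1-\kappa)$ and $g^+=-\tau^+F(x^+)$. By (5.3),
$$g^+=g+\frac{Hh-e}{1-\kappa}=\nabla B(x)+Hh+\frac\kappa{1-\kappa}(Hh-e).$$
Therefore, by (B1),
$$\|g^+-\nabla B(x^+)\|_{x^+}^*\le\frac1{1-r}\left(\frac{r^2}{1-r}+\frac{3r(r+\beta)}{1-3r}\right)<0.015<\beta.$$

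*The gap decreases.* Consider $\pi=m(x)^{-\gamma}/\tau$. In case (b), Lemma 3.4(iii) with $a=m^{-\gamma}$ gives $\pi^+\le\pi/\theta$. In case (a), (5.4) gives
$$\frac{\pi^+}\pi\le\frac{1-3r}{(1-r)^2}<0.95<\frac1\theta.$$
By (5.4) and (B5), $m(x^k)/m(x^0)\le1+\nu+2\sqrt\nu\le4\nu$. Hence (2.2) yields
$$\operatorname{gap}(x^k)\le\frac{2\nu}{\tau_k}\le\frac{2\nu(4\nu)^2}{\tau_0}\,\theta^{-k}.$$
Finally, $1/\tau_0=64\|F(x^0)\|_{x^0}^*\le64\operatorname{gap}(x^0)$, because the open unit Dikin ellipsoid at $x^0$ lies in $\Omega$. $\square$

For a polytope with $p$ inequalities and the logarithmic barrier, an iteration costs $O(pn^2)$ arithmetic operations and a square root. The total from the analytic center is $O(p^{3/2}n^2\log(p/\varepsilon))$, as for the classical short-step method in linear programming.

Consider now the Cournot-Nash model of [4] with a compact common strategy set $C$, affine prices and quadratic costs. Firm $i$ earns
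$$x_i(\alpha_i-b_i\sigma_x)-h_i(x_i),\qquad\sigma_x=\sum_jx_j,$$
where $h_i''\ge-2b_i$, so that the profit is concave in $x_i$. The equilibrium bifunction is
$$f(x,y)=\langle F(x),y-x\rangle+\sum_i\left(b_i+\tfrac12h_i''\right)(y_i-x_i)^2,$$
with $F_i(x)=b_i(\sigma_x+x_i)-\alpha_i+h_i'(x_i)$. Since $f(x,y)\ge\langle F(x),y-x\rangle$, the map $F$ is pseudomonotone whenever $f$ is, and the gap of $f$ is at most that of $F$. So Theorem 5.3 applies to every such model in which A1 holds and $f$, or just $F$, is pseudomonotone.

**Example 5.4** Take two firms with zero costs, prices $1-\sigma_x$ and $16(1-\sigma_x)$, and $C=\{x\ge0:\sigma_x\le\frac13\}$. Then
$$F(x)=\big(2x_1+x_2-1,\ 16(x_1+2x_2-1)\big).$$
For $h=(t,-1)$ we have $\langle Mh,h\rangle=2t^2-17t+32$. This is negative at $t=4$, so $F$ is not monotone. On $C$, both components of $F$ are negative and $F_2/F_1\ge8$. The direction orthogonal to $F(x)$ has $t=F_2/F_1$, where the quadratic is positive. By Theorem 5.1, $F$ is pseudomonotone on $\Omega$, and Algorithm 5.2 applies.

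## 6 Conclusion

Under A1–A4, an equilibrium problem has a unique central path, and a method that uses no constant of the bifunction follows it in $O(\nu\log(1/\varepsilon))$ local steps. This order is optimal in the worst case of the local query model. Affine pseudomonotone maps have a hidden monotone structure and retain the $\sqrt\nu$ bound, with one linear system per step.

For a general bifunction, our bound counts local equilibrium subproblems and is not a bound on arithmetic work. We also do not claim that the whole sequence of iterates converges. We do not know whether the $\sqrt\nu$ bound survives for pseudomonotone polynomial maps of a fixed degree greater than one.
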